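\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newcommand{\cov}{\mathrm{cov}}

\title{A Short Proof of the Link between Circular Mat\'ern Fields\\
and Markov Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang and Li (2022) linked the circular Mat\'ern random field to conditional
autoregressive (CAR) models, exactly for order one and with an explicit error
for order two. They evaluated the covariance functions of both fields in closed
form and compared the results. In this note, we prove the link without
evaluating either covariance function. One elementary integral shows that the
CAR precision matrix inverts the circular Mat\'ern covariance matrix of order
one. The derivative of this matrix equation is the link of order two, error
term included. The closed form formulae follow from the same integral.
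Additionally, the argument gives an error bound for every grid size and extends
the link to all integer orders.
\end{abstract}

\section{Introduction.}

A Gaussian random field is usually specified by a covariance function, and a
Markov random field by conditional distributions \citep{Besag1974}.
\citet{Lindgren2011} pass from the first description to the second by
discretizing a stochastic partial differential equation (SPDE) whose Euclidean
solution has a Mat\'ern covariance. On a circle, the Mat\'ern function of arc
length need not be positive definite \citep{Gneiting2013}, and its role is
taken by the circular Mat\'ern function of \citet{Guinness2016}.
\citet{HuangLi2022} proved the link in this setting. Their main result, which
is not stated as a numbered theorem, has three parts.
\begin{itemize}
\item[(I)] For every $\alpha>1/2$, the SPDE on the circle has a stationary
solution with the circular Mat\'ern covariance function of order $\alpha$.
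\item[(II)] For $\alpha=1$, the values of this field at $n$ equally spaced
points form a nearest neighbor conditional autoregressive (CAR) model. Up to
scale, every such model with a positive coefficient arises in this way.
\item[(III)] For $\alpha=2$, the covariance of the convolved CAR model differs
from the circular Mat\'ern covariance by an explicit term of order $n^{-2}$.
\end{itemize}
We prove all three parts, with the same constants and closed form formulae.

To obtain (II), \citet{HuangLi2022} diagonalize a circulant matrix, expand its
inverse into a triple sum, evaluate this sum, and compare it with a tabulated
Fourier series. For (III), they differentiate the two closed forms separately
and compare again. Other routes to (II) are known. The circulant inverse can be
found through Bessel series \citep{Cojocaru2007}, Chebyshev polynomials
\citep{Carmona2015} or heat kernels \citep{Jorgenson2023}, after which the
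comparison with the Fourier series remains to be made. Part (II) is also a
special case of the precision matrix that \citet[Corollary 3]{Bolin2023} derive
on metric graphs by conditioning independent processes on the edges; see
\citet[Section 5.1]{Bolin2025} for its CAR form. That matrix concerns
$\alpha=1$ only.

We first recall the standard Fourier series proof of (I) in Section 2. In
Section 3, we multiply the Mat\'ern covariance matrix by the CAR precision
matrix and find the identity matrix, which is (II). We then differentiate this
equation once, which gives (III). The product is read off from a three-term
identity, proved by a single integral in Appendix A.

Two ingredients are borrowed. The three-term identity is the periodic form of a
basic fact about exponential splines: a suitable finite difference of a Green's
function is a compactly supported B-spline \citep{UnserBlu2005}.
\citet{Unser2014} use this fact to discretize continuous autoregressive
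processes on the line. Raising the order by differentiating in the parameter
$\kappa$ is taken from \citet[Appendix B]{HuangLi2022}. The simplification
comes from applying this derivative to the relation between the two fields, so
that no formulae are left to compare.

The argument has two by-products: a bound on the error in (III) for all $n$ and
$\kappa$ (Remark 3.2), and the link at every integer order (Appendix B).
Equation numbers quoted from \citet{HuangLi2022} refer to the arXiv version.

\section{The SPDE and its covariance function.}

Let $S=\mathbb R/\mathbb Z$, so that $t\in S$ has angle $2\pi t$, and let
$(f,g)$ be the inner product of real $L^2(S)$. For $\kappa>0$ and $\alpha>1/2$,
the circular Mat\'ern covariance function is
\begin{equation}\label{eq:psi}
\psi_\alpha(t)=\sum_{k\in\mathbb Z}\frac{e^{i2\pi kt}}{\lambda_k^{\alpha}},
\qquad \lambda_k=\kappa^2+(2\pi k)^2 .
\end{equation}
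White noise is a centered Gaussian family $W(f)$, $f\in L^2(S)$, with
$\cov(W(f),W(g))=(f,g)$. The functions $e_k(t)=\cos2\pi kt+\sin2\pi kt$,
$k\in\mathbb Z$, form an orthonormal basis of eigenfunctions of
$L=\kappa^2-\Delta$, and $L^{\alpha/2}e_k=\lambda_k^{\alpha/2}e_k$. A mean
square continuous process $X$ solves the SPDE
\begin{equation}\label{eq:spde}
(\kappa^2-\Delta)^{\alpha/2}X=W
\end{equation}
if $(X,L^{\alpha/2}f)=W(f)$ almost surely for each $f$ in the domain of
$L^{\alpha/2}$.

This condition says that $(X,g)=W(L^{-\alpha/2}g)$ for all $g\in L^2(S)$. Both
sides are linear and mean square continuous in $g$, so it is enough to take
$g=e_k$. Thus (\ref{eq:spde}) prescribes the Fourier coefficients of $X$, which
determine a mean square continuous process. Since
$\sum_k\lambda_k^{-\alpha}<\infty$, the series
\[
X(t)=\sum_{k\in\mathbb Z}\lambda_k^{-\alpha/2}\,W(e_k)\,e_k(t)
\]
converges in mean square, uniformly in $t$, and is the solution. Now
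$e_k(t)e_k(s)=\cos2\pi k(t-s)+\sin2\pi k(t+s)$, and the sine terms for $k$ and
$-k$ cancel. Hence the centered Gaussian field $X$ is stationary, with
\begin{equation}\label{eq:I}
\cov(X(t),X(s))=\psi_\alpha(t-s).
\end{equation}
This proves (I).

\medskip\noindent
{\bf Remark 2.1.} This spectral construction is well known; see
\citet{Bolin2024} for metric graphs. \citet{HuangLi2022} use the S-transform,
with test functions of integral zero. The field $X$ satisfies the equation for
those test functions in particular. They leave the coefficient $(X,e_0)$ free,
and allowing constant test functions fixes it so as to give the term $k=0$ of
(\ref{eq:psi}), which is also present in their equation (5).

\section{CAR models and the proof of the link.}

Consider the grid $\{j/n\}$, with $j$ taken modulo $n\ge2$. Let $T$ be the
cyclic shift matrix, and put
\[
A=T+T^{-1},\qquad
C_\alpha=\Big\{\psi_\alpha\Big(\frac{j-l}{n}\Big)\Big\}_{j,l=1}^n,\qquad
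h=\frac{\kappa}{n}.
\]
By (\ref{eq:I}), $C_\alpha$ is the covariance matrix of $X$ on the grid. We use
the standard description of a CAR model \citep{Besag1974}: if $M$ is symmetric
with zero diagonal and $I-M$ is positive definite, then the conditional
distributions $Z_j\mid Z_{-j}\sim N((MZ)_j,\sigma^2)$ specify the joint
distribution $N(0,\sigma^2(I-M)^{-1})$.

Everything below rests on one identity, proved in Appendix A. For $\delta>0$,
let $B_\delta$ be the hat function
\[
B_\delta(u)=\frac{\sinh\kappa(\delta-|u|)}{\kappa}\quad\mbox{for }|u|\le\delta,
\qquad B_\delta(u)=0\quad\mbox{for }|u|\ge\delta .
\]
Then, for all real $t$,
\begin{equation}\label{eq:key}
2\cosh(\kappa\delta)\,\psi_1(t)-\psi_1(t-\delta)-\psi_1(t+\delta)
=\sum_{m\in\mathbb Z}B_\delta(t+m).
\end{equation}

\medskip\noindent
{\bf CAR model for $\alpha=1$.}

\medskip\noindent
The nearest neighbor model is
\begin{equation}\label{eq:car1}
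Z_j\mid Z_{-j}\sim N\big(a(Z_{j-1}+Z_{j+1}),\,\sigma^2\big),\qquad a>0,
\end{equation}
so that $M=aA$. The largest eigenvalue of $A$ is $2$, so the model exists
exactly when $a<1/2$. Define
\begin{equation}\label{eq:par}
a=\frac{1}{2\cosh h},\qquad \sigma_1^2=\frac{\tanh h}{2\kappa}.
\end{equation}
The map $\kappa\mapsto a$ is a bijection from $(0,\infty)$ onto $(0,1/2)$, so
this parametrization covers every model (\ref{eq:car1}).

Take $\delta=1/n$ and $t=(j-l)/n$ in (\ref{eq:key}). Every $t+m$ is a multiple
of $\delta$, and $B_\delta$ vanishes at all such multiples except $0$.
Therefore,
\begin{equation}\label{eq:inverse}
\big((2\cosh h)I-A\big)\,C_1=\frac{\sinh h}{\kappa}\,I .
\end{equation}
Division by $2\cosh h$ gives $(I-aA)C_1=\sigma_1^2I$. Hence the covariance
matrix of (\ref{eq:car1}) is
\begin{equation}\label{eq:II}
\sigma^2(I-aA)^{-1}=\frac{\sigma^2}{\sigma_1^2}\,C_1 .
\end{equation}
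Given $\kappa$, the CAR model with $a$ as in (\ref{eq:par}) and
$\sigma^2=\sigma_1^2$ thus has exactly the distribution of $X$ on the grid.
Conversely, given $a$ and $\sigma^2$, the CAR model is the restriction of the
circular Mat\'ern field with $\kappa=n\cosh^{-1}\frac1{2a}$ and covariance
multiplied by $\sigma^2/\sigma_1^2=2\kappa\sigma^2/\sqrt{1-4a^2}$. This proves
(II).

\medskip\noindent
{\bf CAR model for $\alpha=2$.}

\medskip\noindent
For $n\ge3$ and the same $a$, the convolved model is
\begin{equation}\label{eq:car2}
Z_j\mid Z_{-j}\sim N\Big(\frac{2a(Z_{j-1}+Z_{j+1})-a^2(Z_{j-2}+Z_{j+2})}
{1+2a^2},\ \sigma^2\Big).
\end{equation}
Since $A^2=T^2+T^{-2}+2I$, this model has $I-M=(I-aA)^2/(1+2a^2)$. By
(\ref{eq:II}), its covariance matrix is
\[
\frac{\sigma^2}{\sigma_2^2}\cdot\frac{C_1^2}{n},\qquad\mbox{where}\quad
\sigma_2^2=\frac{\sigma_1^4}{n(1+2a^2)}
=\frac{\sinh^2h}{2n\kappa^2(1+2\cosh^2h)} .
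\]

Termwise differentiation of (\ref{eq:psi}) gives
$\partial_\kappa\psi_1=-2\kappa\psi_2$; the differentiated series converges
locally uniformly in $\kappa>0$. The derivative of (\ref{eq:inverse}) in
$\kappa$, with $n$ fixed, is therefore
\[
\frac{2\sinh h}{n}\,C_1-2\kappa\big((2\cosh h)I-A\big)C_2
=\frac{h\cosh h-\sinh h}{\kappa^2}\,I .
\]
Multiply on the left by $C_1/(2\sinh h)$. The two factors in (\ref{eq:inverse})
commute, since their product is a nonzero multiple of $I$, and we get
\begin{equation}\label{eq:square}
\frac{C_1^2}{n}=C_2+\varepsilon\,C_1,\qquad
\varepsilon=\frac{h\coth h-1}{2\kappa^2}.
\end{equation}
That is, the CAR model (\ref{eq:car2}) has
\begin{equation}\label{eq:III}
\cov(Z_j,Z_l)=\frac{\sigma^2}{\sigma_2^2}\,
\big\{\psi_2(t)+\varepsilon\,\psi_1(t)\big\},\qquad t=\frac{|j-l|}{n}.
\end{equation}
With $\sigma^2=\sigma_2^2$, it differs from the circular Mat\'ern covariance by
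exactly $\varepsilon\psi_1(t)$. For fixed $\kappa$, the expansion
$h\coth h=1+h^2/3+O(h^4)$ gives $n^2\varepsilon\to1/6$. This proves (III).

\medskip\noindent
{\bf Remark 3.1 on closed forms.} No closed form was needed above, but they all
come from (\ref{eq:key}) as well. Take $\delta=1$ and $0\le t\le1$. By
periodicity, the identity reads
\[
4\sinh^2\frac\kappa2\;\psi_1(t)=\frac{\sinh\kappa(1-t)+\sinh\kappa t}{\kappa}.
\]
Write $x=t-\frac12$. The sum of the two hyperbolic sines is
$2\sinh\frac\kappa2\cosh\kappa x$. Using also
$\psi_2=-\partial_\kappa\psi_1/(2\kappa)$, we obtain
\begin{equation}\label{eq:closed}
\psi_1(t)=\frac{\cosh\kappa x}{2\kappa\sinh\frac\kappa2},\qquad
\psi_2(t)=\frac{1+\frac\kappa2\coth\frac\kappa2-\kappa x\tanh\kappa x}
{2\kappa^2}\;\psi_1(t).
\end{equation}
Adding $\varepsilon\psi_1$ to $\psi_2$ replaces the leading $1$ in the
numerator by $h\coth h$. So, with $t=|j-l|/n$, the covariances (\ref{eq:II})
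and (\ref{eq:III}) are, respectively,
\[
\frac{\sigma^2\cosh\kappa x}{\tanh h\,\sinh\frac\kappa2}
\qquad\mbox{and}\qquad
\frac{\sigma^2}{\sigma_2^2}\left\{
\frac{h\coth h+\frac\kappa2\coth\frac\kappa2}{4\kappa^3\sinh\frac\kappa2}
\cosh\kappa x-\frac{x\sinh\kappa x}{4\kappa^2\sinh\frac\kappa2}\right\}.
\]
These are equations (11) and (17) of \citet{HuangLi2022}, whose $\log\beta$ is
our $h$. The choices $\sigma^2=\sigma_1^2$ and $\sigma^2=\sigma_2^2$ give their
(12) and (19), and (\ref{eq:closed}) gives their (10) and (16).

\medskip\noindent
{\bf Remark 3.2.} By convexity, $\sinh u\le(u/h)\sinh h$ on $[0,h]$, so
\[
0<h\cosh h-\sinh h=\int_0^hu\sinh u\,du\le\frac{h^2}{3}\sinh h .
\]
Hence $0<\varepsilon\le1/(6n^2)$. For every $\kappa>0$ and $n\ge3$, the model
(\ref{eq:car2}) with $\sigma^2=\sigma_2^2$ therefore satisfies
\[
0<\cov(Z_j,Z_l)-\psi_2(t)\le\frac{\psi_1(t)}{6n^2},\qquad t=\frac{|j-l|}{n}.
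\]
The constant $1/6$ cannot be lowered, because $n^2\varepsilon\to1/6$.

\medskip\noindent
{\bf Remark 3.3.} \citet[Remark 3.6]{HuangLi2022} observe that their formulae
become lengthy at higher orders. Equation (\ref{eq:square}) can simply be
differentiated again. Appendix B shows in this way that, for each integer $m$,
a CAR model with $m$ neighbors on each side matches $\psi_m$ on the grid up to
$O(n^{-2})$.

\bigskip\noindent
{\bf Appendix A.}

\medskip\noindent
In this Appendix, we prove (\ref{eq:key}). Both sides are continuous with
period $1$, so it suffices to compare their Fourier coefficients. Let
$\omega=2\pi k$. By (\ref{eq:psi}), the $k$th coefficient of the left side is
\[
\frac{2(\cosh\kappa\delta-\cos\omega\delta)}{\kappa^2+\omega^2}.
\]
The $k$th coefficient of the right side is
\begin{align*}
\int_{\mathbb R}B_\delta(u)e^{-i\omega u}\,du
&=\frac2\kappa\int_0^\delta\sinh\kappa(\delta-u)\,\cos\omega u\,du\\
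&=\frac2\kappa\left[\frac{\omega\sinh\kappa(\delta-u)\,\sin\omega u
-\kappa\cosh\kappa(\delta-u)\,\cos\omega u}{\kappa^2+\omega^2}
\right]_{u=0}^{u=\delta},
\end{align*}
which is the same number. This completes the proof of (I)--(III).

\bigskip\noindent
{\bf Appendix B.}

\medskip\noindent
In this Appendix, we extend the link to an integer order $m\ge1$. Let
$\Sigma_m=n^{1-m}C_1^m$. By (\ref{eq:II}), $\Sigma_m^{-1}$ is a positive
multiple of $(I-aA)^m$. So $\Sigma_m$ is the covariance matrix of a stationary
CAR model with at most $m$ neighbors on each side. We show that
\begin{equation}\label{eq:all}
\Sigma_m=C_m+\sum_{r=1}^{m-1}c_{m,r}\,C_r,
\end{equation}
with scalars $c_{m,r}$ that are $O(n^{-2})$ for fixed $\kappa$ and $m$. Since
$|\psi_r(t)|\le\psi_r(0)$, the entries of $\Sigma_m-C_m$ are then uniformly
$O(n^{-2})$.

Let a prime denote the derivative in $\kappa^2$, so that $C_r'=-rC_{r+1}$. By
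(\ref{eq:square}), $C_1'=\varepsilon C_1-C_1^2/n$, which commutes with $C_1$.
Hence $\Sigma_m'=m(\varepsilon\Sigma_m-\Sigma_{m+1})$, that is,
\[
\Sigma_{m+1}=\varepsilon\,\Sigma_m-\frac1m\,\Sigma_m' .
\]
Starting from $\Sigma_1=C_1$, induction gives (\ref{eq:all}) with
\[
c_{m+1,r}=\varepsilon\,c_{m,r}-\frac1m\,c_{m,r}'+\frac{r-1}{m}\,c_{m,r-1},
\qquad 1\le r\le m,
\]
where $c_{m,m}=1$ and $c_{m,0}=0$. For example,
$\Sigma_3=C_3+\frac32\varepsilon C_2+(\varepsilon^2-\frac12\varepsilon')C_1$.
The recursion shows that each $c_{m,r}$ with $r<m$ is a polynomial in
$\varepsilon,\varepsilon',\varepsilon'',\ldots$ with numerical coefficients and
no constant term. Finally, $\varepsilon=n^{-2}g(\kappa^2/n^2)$, where
$g(y)=(\sqrt y\coth\sqrt y-1)/(2y)$ is analytic at $0$. So $\varepsilon$ and
each of its derivatives is $O(n^{-2})$, and the claim follows.

\medskip\noindent
{\bf Remark B.1.} Exact finite relations of a similar kind, between the
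spectral zeta values of a cycle graph and classical zeta and $L$-values, are
given by \citet{Xie2022} and \citet{Karlsson2025}.

\end{document}
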